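# Nearly sharp constants in the worst case complexity bounds of direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard worst case complexity bounds for direct search with a quadratic sufficient decrease condition depend on the positive spanning set $D\subset\mathbb R^n$ through the ratio $|D|/\operatorname{cm}(D)^2$, where $\operatorname{cm}$ is the cosine measure. Dodangeh, Vicente and Zhang proved that this ratio is at least $c\,n^2$ for an unspecified $c>0$, and asked for its minimum. A recent estimate of Ivanov gives $c=1$.

We prove the inequality with $c=1.825$, in every dimension and for every positive spanning set. Regular pentagons in orthogonal planes show that $c$ cannot exceed $(15-5\sqrt5)/2=1.9098\ldots$, so the best constant is located within 5%. The value $1.825$ exceeds what the simplex bound of covering theory could give. The exact constant remains open.

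**Keywords:** Direct search, worst case complexity, positive spanning set, cosine measure, sphere covering, Gaussian measure.

**AMS Subject Classification:** 90C56, 52C17, 52A40.

## 1. Introduction

Directional direct search minimizes a function on $\mathbb R^n$ by comparing its values along the directions of a positive spanning set (PSS), a finite set of nonzero vectors whose nonnegative combinations fill $\mathbb R^n$. The quality of a PSS $D$ is expressed by its cosine measure [9],
$$\operatorname{cm}(D)=\min_{v\ne0}\max_{d\in D}\frac{v^\top d}{\|v\|\|d\|}.$$
The worst case complexity (WCC) bounds of [14, 4] are proportional to $|D|/\operatorname{cm}(D)^2$. This led Dodangeh, Vicente and Zhang [5] to the problem
$$\min\left\{\frac{|D|}{\operatorname{cm}(D)^2}: D\text{ is a PSS in }\mathbb R^n\right\}.\tag{1}$$
The set $D_\oplus=[I\ {-I}]$ has value $2n^2$. Using estimates for coverings of the sphere by caps (see [13] and [2, Chapter 6]), they showed that the optimal value is at least $c\,n^2$ for some universal $c>0$. They also observed that the regular pentagon solves (1) when $n=2$. As $c$ was not specified, their theorem does not tell how much can be gained by replacing $D_\oplus$.

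The closest later work that we know is by Ivanov [8]. For a PSS of $m$ distinct unit vectors, his results read
$$\operatorname{cm}(D)^{-2}\ge n+\frac\pi4(2n-m),\qquad \operatorname{cm}(D)^{-2}\ge m\ln^2\frac m{m-n}.\tag{2}$$
The first inequality shows that $D_\oplus$ has the largest cosine measure among sets of $2n$ directions. The second gives $c=1$. Both weaken when $m>2n$, which is where the sets that beat $D_\oplus$ below are found. For $m=3n$, neither gives more than $1.48\,n^2$ for the ratio in (1). For most cardinalities the largest cosine measure is unknown; see [7] for a recent account.

We show that the optimal value of (1) is at least $1.825\,n^2$ for all $n$. The proof has two parts. The first adapts Ivanov's Gaussian average over the facets of $\operatorname{conv}D$ to more than $2n$ directions, and keeps a remainder term. Without the remainder, it gives the high-dimensional limit of the simplex bound, that is, the value that a tiling of the sphere by regular simplices would have. This limit can be smaller than $1.816\,n^2$. The second part bounds the remainder from below by a global argument, which uses the linear dependencies among all the directions.

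Section 2 recalls the WCC bounds, and Section 3 states the results. Section 4 proves a bound that depends on $|D|/n$, from which Section 5 derives the constant. We close with some remarks in Section 6.

## 2. Direct search and its worst case complexity

At iteration $k$, the method has a point $x_k$, a step size $\alpha_k$, and a PSS $D_k$ of unit vectors. It looks for $d\in D_k$ such that
$$f(x_k+\alpha_kd)<f(x_k)-\mathcal C\alpha_k^2,$$
where $\mathcal C>0$ is fixed. If it finds one, it moves to that point and may enlarge the step size. Otherwise it keeps $x_k$ and contracts the step size.

Suppose that $f$ is bounded below and has a Lipschitz gradient, and that $|D_k|\le m$ and $\operatorname{cm}(D_k)\ge\kappa>0$ for all $k$. Then a gradient of norm at most $\epsilon\in(0,1)$ is reached within
$$\mathcal O(m\kappa^{-2}\epsilon^{-a})\tag{3}$$
evaluations, with $a=2$ [14]. One may take $a=1$ if $f$ is convex and its initial level set lies within a bounded distance of its nonempty set of minimizers [4]. The hidden constants do not depend on the sets $D_k$. Choosing these sets to minimize (3) is therefore problem (1).

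## 3. The constant in the worst case complexity bounds

Our main result is the following.

**Theorem 3.1.** *For every $n\ge1$ and every PSS $D$ in $\mathbb R^n$,*
$$\frac{|D|}{\operatorname{cm}(D)^2}\ge1.825\,n^2.$$
*For every even $n$, there is a PSS for which this ratio equals $\frac12(15-5\sqrt5)\,n^2<1.91\,n^2$.*

The second assertion is elementary. If $D$ consists of unit vectors, then
$$R:=\frac1{\operatorname{cm}(D)}=\max_{x\in P}\|x\|,\qquad P=\{x:d^\top x\le1\text{ for all }d\in D\}.\tag{4}$$
Place a regular pentagon in each of $n/2$ orthogonal planes. Then $P$ is a product of pentagons, $|D|=5n/2$, and $R^2=(n/2)\sec^2(\pi/5)=(3-\sqrt5)n$, as required.

When $n=2j+1$, adding one pair of opposite directions to $j$ pentagons gives the value $(5j+2)((6-2\sqrt5)j+1)$. This is less than $2n^2$ for $j\ge1$. Thus $D_\oplus$ does not solve (1) in any dimension $n\ge2$.

The lower bound comes from an estimate that takes the cardinality into account. Let $\varphi$ be the standard normal density and $\bar\Phi(t)=\int_t^\infty\varphi$, and put
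$$S(\lambda)=\frac1{\bar\Phi(\lambda)}-\frac\lambda{\varphi(\lambda)}.$$

**Theorem 3.2.** *Let $D$ be a PSS of $m>2n$ distinct unit vectors in $\mathbb R^n$, and define $\lambda>0$ by $\bar\Phi(\lambda)=n/m$. Then*
$$\frac m{\operatorname{cm}(D)^2}\ge\big(S(\lambda)+\delta(\lambda)\big)n^2,$$
*where $\delta(\lambda)>0$ depends only on $\lambda$ and is given by (14).*

We show in Section 6 that $S(\lambda)$ is the limit of the simplex bound. Theorem 3.2 therefore improves on that limit for every fixed ratio $m/n>2$.

Theorem 3.1 has the following immediate consequence. Like the result of [5], it concerns the bounds (3), not the number of evaluations on a particular function.

**Corollary 3.1.** *For every choice of the sets $D_k$, the factor $m\kappa^{-2}$ in (3) is at least $1.825\,n^2$. The choice $D_\oplus$ is within a factor $1.096$ of the minimum. In even dimensions, orthogonal pentagons are within a factor $1.047$.*

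## 4. A bound depending on the number of directions

Throughout this section, $n\ge2$ and $D=\{d_1,\dots,d_m\}$ is a PSS of distinct unit vectors. For a standard normal variable $z$, set
$$Q(t)=\mathbb E(z-t)_+=\varphi(t)-t\bar\Phi(t),\qquad h(t)=\mathbb E[z\mid z>t]=\frac{\varphi(t)}{\bar\Phi(t)}.$$
The function $h$ is convex, and $h'(t)=h(t)(h(t)-t)\in(0,1)$ [12]. Its reciprocal $1/h(t)=\int_0^\infty e^{-tx-x^2/2}dx$ is also convex.

### 4.1. Gaussian coordinates

Triangulate the boundary of $\operatorname{conv}D$ without adding vertices. We identify each $(n-1)$-simplex with the set $\sigma$ of the $n$ indices of its vertices. The cones $C_\sigma$ over these simplices tile $\mathbb R^n$. For each $\sigma$, the facet containing it provides a point $u_\sigma\in P$ with $d_i^\top u_\sigma=1$ for all $i\in\sigma$.

Expanding $g\in C_\sigma$ in the generators of that cone defines continuous, positively homogeneous, piecewise linear functions $X_i\ge0$ with
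$$g=\sum_{i=1}^mX_i(g)\,d_i.\tag{5}$$
From now on $g$ is a standard Gaussian vector. Write $z_i=d_i^\top g$ and $g_i^\perp=g-z_id_i$.

**Lemma 4.1.** *There is a function $\mu_i$ of $g_i^\perp$, hence independent of $z_i$, such that $X_i=(z_i-\mu_i)_+$. If $i\in\sigma$, the event $\{g\in\operatorname{int}C_\sigma\}$ is the intersection of $\{z_i>\mu_i\}$ with an event determined by $g_i^\perp$.*

*Proof.* Fix a line parallel to $d_i$. Since $X_i(d_i)=1$, continuity and homogeneity give $X_i>0$ on this line when $z_i$ is large. Suppose that $X_i(g)>0$ and $g\in C_\sigma$. Then, for all $t\ge-X_i(g)$, the point $g+td_i$ lies in $C_\sigma$, its $i$-th coefficient is $X_i(g)+t$, and its other coefficients are unchanged. Hence $\mu_i=z_i-X_i$ has the same value at all points of the line where $X_i>0$, and both assertions follow. ∎

Almost surely, exactly $n$ of the $X_i$ are positive. Therefore
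$$\sum_i\mathbb E\,\bar\Phi(\mu_i)=n.\tag{6}$$

Fix $\lambda\ge0$ and define
$$p=\bar\Phi(\lambda),\quad \eta=h(\lambda),\quad\theta=\eta-\lambda,\quad w=\frac{1-\eta\theta}{\theta^2},\quad\gamma_0=\frac{(\eta\theta)^{-1}-1}{(1+\sqrt w)^2}.$$
Since $\theta\le\eta$, the numerator of $\gamma_0$ is at most $w$, so $\gamma_0<1$. Choose any $\gamma\in[\gamma_0,1)$, and let
$$c_1=\frac{1-\gamma}\eta,\qquad c_2=\frac{(1+\gamma w)\theta}{\eta^2},$$
$$\psi(t)=c_1\Big[Q(t)-Q(\lambda)-\frac{\bar\Phi(t)-p}\eta\Big]+c_2\Big[\varphi(\lambda)-\varphi(t)+\lambda(\bar\Phi(t)-p)\Big].\tag{7}$$
Both brackets vanish at $\lambda$. Their derivatives, $\bar\Phi(t)(h(t)-\eta)/\eta$ and $(t-\lambda)\varphi(t)$, have the sign of $t-\lambda$. Both brackets are thus positive for $t\ne\lambda$.

The next proof follows Ivanov [8, Section 3], who treats $\lambda=0$. The completed square, the tangent to $h$, and the log-concavity estimate are his. We add the free parameter $\lambda$ and the remainder $\psi$.

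**Lemma 4.2.** *With $R$ as in (4),*
$$R^2\ge\frac\theta\eta\,n+\frac{1-\eta\theta+\theta^2}{\eta^2}(n-mp)+\sum_i\mathbb E\,\psi(\mu_i).$$

*Proof.* Fix $\sigma$, and let $\mathbb E_\sigma$ and $\mathbb P_\sigma$ denote conditioning on $g\in C_\sigma$. For $i\in\sigma$, Lemma 4.1 gives
$$y_i:=\mathbb E_\sigma X_i=\mathbb E_\sigma[h(\mu_i)-\mu_i],\qquad \bar z_i:=\mathbb E_\sigma z_i=\mathbb E_\sigma h(\mu_i).$$
Write $y_i=\theta(1+a)$ and $\bar z_i=\eta(1+b)$. Averaging the tangent inequality $h(t)\ge\eta+\eta\theta(t-\lambda)$ yields $a+wb\ge0$.

The function $t\mapsto\mathbb P_\sigma(X_i>t)$ is log-concave on $[0,\infty)$, because marginals of log-concave functions are log-concave [11]. By Lemma 4.1, it has value $1$ and right derivative $-\bar z_i$ at zero. It is therefore at most $e^{-t\bar z_i}$, and integration gives $y_i\bar z_i\le1$.

We claim that $ab\le\gamma(a+wb)$. This is clear if $ab\le0$. Otherwise $a$ and $b$ are both positive, and $y_i\bar z_i\le1$ implies $a+b\le(\eta\theta)^{-1}-1$. The claim then follows from $(1+\sqrt w)^2ab\le(a+b)(a+wb)$. Consequently,
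$$\frac{2y_i}\eta-\frac{y_i\bar z_i}{\eta^2}=\frac\theta\eta(1+a-b-ab)\ge\frac\theta\eta+c_1(y_i-\theta)-c_2(\bar z_i-\eta).$$
With $\bar g=\mathbb E_\sigma g=\sum_{i\in\sigma}y_id_i$, we also have
$$R^2\ge\|u_\sigma\|^2\ge\frac{2u_\sigma^\top\bar g}\eta-\frac{\|\bar g\|^2}{\eta^2}=\sum_{i\in\sigma}\Big(\frac{2y_i}\eta-\frac{y_i\bar z_i}{\eta^2}\Big).$$
Averaging over $\sigma$ with weights $\mathbb P(g\in C_\sigma)$ gives
$$R^2\ge\frac\theta\eta n+c_1\Big(\sum_i\mathbb EQ(\mu_i)-n\theta\Big)-c_2\Big(\sum_i\mathbb E\varphi(\mu_i)-n\eta\Big).$$
Now use (6), (7), $Q(\lambda)=p\theta$ and $\varphi(\lambda)=p\eta$. The resulting coefficient of $n-mp$ is $c_1(1/\eta-\theta)+c_2\theta=(1-\eta\theta+\theta^2)/\eta^2$. ∎

### 4.2. The remainder term

Let $\lambda>0$ and put $\xi_i=(z_i-\lambda)_+$. If $\mathbb E\psi(\mu_i)$ is small, then $X_i$ is close to $\xi_i$. To quantify this, define
$$\Delta(t)=\mathbb E\big[((z-t)_+-(z-\lambda)_+)^2\big],$$
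$$K=\min\Big\{\frac{c_1\theta+c_2\eta}2,\frac{\psi(-\lambda)}{\Delta(-\lambda)}\Big\},\qquad L=c_1-h(-\lambda)\Big(\frac{c_1}\eta-2c_2\lambda\Big)_+.\tag{8}$$
Both constants are positive, the second because $h(-\lambda)<\eta$.

**Lemma 4.3.** *Let $W$ be a random variable such that $|W|\le L$ and $(g,W)$ has the same law as $(-g,-W)$. Then*
$$\mathbb E\psi(\mu_i)\ge\mathbb E[(\xi_i-X_i)W]-\frac{\mathbb EW^2}{8K}.$$

*Proof.* We first show that, for all real $t$ and $\hat t=\max\{t,-\lambda\}$,
$$\psi(t)\ge K\Delta(\hat t)+L\big(Q(t)-Q(\hat t)\big).\tag{9}$$

For $t\ge\lambda$, we have $\Delta'(t)=2(t-\lambda)\bar\Phi(t)$. Convexity and monotonicity of $h$ give
$$\psi'(t)\ge(c_1\theta+c_2\eta)(t-\lambda)\bar\Phi(t),$$
and (9) follows by integration.

On $[-\lambda,\lambda]$, we have $\Delta''=2\bar\Phi$. The function $F=\psi-K\Delta$ satisfies $F(\lambda)=F'(\lambda)=0$, $F(-\lambda)\ge0$, and
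$$\frac{F''(t)}{\varphi(t)}=c_1\Big(1-\frac t\eta\Big)+c_2(1+\lambda t-t^2)-\frac{2K}{h(t)}.$$
The right-hand side is concave, and it is nonnegative at $\lambda$. Thus $F$ is convex on some interval $[t_0,\lambda]$ and concave on $[-\lambda,t_0]$. It is nonnegative on the first interval because $F(\lambda)=F'(\lambda)=0$. It is then nonnegative on the second, since it is so at both endpoints.

For $t\le-\lambda$,
$$-\frac{\psi'(t)}{\bar\Phi(t)}=c_1-h(t)\Big(\frac{c_1}\eta+c_2(t-\lambda)\Big)\ge L.$$
Since $Q'=-\bar\Phi$, this completes the proof of (9).

Now write $X_i=\xi_i+\varepsilon_i+\rho_i$, where $\varepsilon_i=(z_i-\hat\mu_i)_+-\xi_i$ and $\rho_i\ge0$. By independence and (9),
$$\mathbb E\psi(\mu_i)\ge K\,\mathbb E\varepsilon_i^2+L\,\mathbb E\rho_i.$$
We have $\varepsilon_i(g)\varepsilon_i(-g)\ge0$: one factor vanishes if $|z_i|\ge\lambda$, and both are nonnegative otherwise. The odd part $\varepsilon_i^{\rm o}=(\varepsilon_i(g)-\varepsilon_i(-g))/2$ therefore satisfies $\mathbb E(\varepsilon_i^{\rm o})^2\le\frac12\mathbb E\varepsilon_i^2$. By the symmetry of $(g,W)$,
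$$\mathbb E[(\xi_i-X_i)W]\le-\mathbb E[\varepsilon_i^{\rm o}W]+L\,\mathbb E\rho_i\le2K\,\mathbb E(\varepsilon_i^{\rm o})^2+\frac{\mathbb EW^2}{8K}+L\,\mathbb E\rho_i.$$
The lemma follows. ∎

### 4.3. A bounded test vector

The $X_i$ satisfy (5), whereas $\sum_i\xi_id_i$ is a nonlinear function of $g$. Hence the $X_i$ cannot all be close to the $\xi_i$. To use Lemma 4.3, we must detect the difference with bounded variables. We obtain them by freezing the coordinates of a martingale when they reach a barrier, a device borrowed from the edge walk of Lovett and Meka [10].

Let $\mathrm{He}_j$ be the monic Hermite polynomials for the weight $\varphi$. Put
$$\Lambda=\max\Big\{1,\frac1{2p}-1\Big\},\qquad b_j=\eta\varphi(\lambda)\frac{\mathrm{He}_{j-1}(\lambda)^2}{j!},\qquad J_j(\beta)=\int_0^1t^je^{-\beta(1-t)}dt,$$
$$\Gamma(\beta)=\min_{0\le r\le1}\Big\{J_0(\beta)(1-r)^2+\sum_{j\in\{2,4,6,8\}}b_jJ_j(\beta)\,r^{j+2}\Big\}.\tag{10}$$
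As $b_2>0$, the function $\Gamma$ is positive. It decreases with $\beta$.

**Lemma 4.4.** *Suppose that $\lambda>0$ and $mp=n$, and let $\ell>0$. On a suitable probability space there are a standard Gaussian vector $g$, a random vector $Y\in[-\ell,\ell]^m$, and a number $v\ge\Gamma(\Lambda^2/(p\ell^2))$ such that $(g,Y)$ has the same law as $(-g,-Y)$ and*
$$\sum_i\mathbb E[(\xi_i-X_i)Y_i]=nv,\qquad\sum_i\mathbb EY_i^2\le mv.$$

*Proof. Step 1: normalization.* The matrix $A=p\sum_id_id_i^\top$ has trace $n$. Let
$$\chi(x)=\frac1{\max\{1,2x-1\}},\qquad C=\chi(A)^{1/2},\qquad\tilde d_i=Cd_i.$$
For $x\ge0$ we have $\chi(x)\le1$ and $1-x\chi(x)=|x-1|\chi(x)\ge0$. Hence $\sum_i\tilde d_i\tilde d_i^\top\preceq p^{-1}I$, and
$$r:=\frac1m\sum_i\|\tilde d_i\|^2=\frac1n\operatorname{tr}(CAC)\in[0,1].$$
The same identity and the Cauchy–Schwarz inequality give, in the Frobenius norm,
$$\|CAC-C^2\|_F^2=\|I-CAC\|_F^2\ge n(1-r)^2.\tag{11}$$

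*Step 2: a martingale.* Let $B_t$ be a standard Brownian motion in $\mathbb R^n$ with filtration $\mathcal F_t$. Let $g'$ be an independent standard Gaussian vector, and set $g=CB_1+(I-C^2)^{1/2}g'$. By (5), the odd part of $\sum_i(\xi_i-X_i)\tilde d_i$, as a function of $g$, is
$$N=\sum_i\zeta(z_i)\tilde d_i-Cg,\qquad\zeta(z)=\tfrac12\big((z-\lambda)_+-(-z-\lambda)_+\big).$$
The martingale $N_t=\mathbb E[N\mid\mathcal F_t]$ is an odd function of $B_t$. Itô's formula gives $N_t=\int_0^tM_\tau\,dB_\tau$, where
$$M_t=\sum_i\pi_i(t)\,\tilde d_i\tilde d_i^\top-C^2,\qquad\pi_i(t)=\tfrac12\,\mathbb P(|z_i|>\lambda\mid\mathcal F_t).$$
Since $0\le\pi_i\le\frac12$, we have $-I\preceq M_t\preceq(2p)^{-1}CAC-C^2$. Also, for all $x\ge0$,
$$\Big(\frac x{2p}-1\Big)\chi(x)\le\max\Big\{\frac1{2p}-1,\frac1{4p}\Big\}\le\Lambda.$$
Thus the operator norm of $M_t$ is at most $\Lambda$.

We next bound its Frobenius norm from below. The function $\zeta'=\frac12\mathbf 1_{\{|z|>\lambda\}}$ is even and has mean $p$. For even $j\ge2$, it satisfies $\mathbb E[\zeta'(z)\mathrm{He}_j(z)]=\varphi(\lambda)\mathrm{He}_{j-1}(\lambda)$. Copies of $z_i$ and $z_l$ that are conditionally independent given $\mathcal F_t$ are jointly normal with correlation $t\,\tilde d_i^\top\tilde d_l$. The Hermite expansion therefore gives
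$$\operatorname{Cov}(\pi_i(t),\pi_l(t))=p\sum_{j\ge2,\ j\text{ even}}b_j\,(t\,\tilde d_i^\top\tilde d_l)^j\ge0.$$
Moreover, $\mathbb EM_t=CAC-C^2$, so
$$\mathbb E\|M_t\|_F^2=\|CAC-C^2\|_F^2+\sum_{i,l}(\tilde d_i^\top\tilde d_l)^2\operatorname{Cov}(\pi_i(t),\pi_l(t)).$$
Keep only the terms with $i=l$, and use (11), Jensen's inequality and $mp=n$. This yields
$$\frac1n\mathbb E\|M_t\|_F^2\ge(1-r)^2+\sum_{j\in\{2,4,6,8\}}b_jt^jr^{j+2}.\tag{12}$$

*Step 3: freezing.* Define $V_t=\int_0^t\Pi_\tau\,dN_\tau$ as follows. Let $T_t$ be the set of indices $i$ for which $|\tilde d_i^\top V|$ has reached $\ell$ by time $t$. Let $\Pi_t$ be the orthogonal projector onto $\{\tilde d_i:i\in T_t\}^\perp$. The set $T_t$ changes at most $m$ times, so $V$ is defined successively between stopping times.

A coordinate $\tilde d_i^\top V_t$ that reaches $\pm\ell$ stays there. Hence $Y_i=\tilde d_i^\top V_1$ lies in $[-\ell,\ell]$. Changing the sign of $(B,g')$ changes the sign of $(g,Y)$, which gives the required symmetry.

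Put $v(t)=\mathbb E\|V_t\|^2/n$ and $\beta=\Lambda^2/(p\ell^2)$. We have
$$\ell^2|T_t|\le\sum_i(\tilde d_i^\top V_t)^2\le p^{-1}\|V_t\|^2.\tag{13}$$
The rank of $I-\Pi_t$ is at most $|T_t|$. By the Itô isometry and (13), for almost every $t$,
$$v'(t)=\frac1n\mathbb E\|\Pi_tM_t\|_F^2\ge\frac1n\mathbb E\|M_t\|_F^2-\frac{\Lambda^2}n\mathbb E|T_t|\ge\frac1n\mathbb E\|M_t\|_F^2-\beta v(t).$$
Multiplying by $e^{\beta t}$, integrating, and using (12), we obtain $v:=v(1)\ge\Gamma(\beta)$.

Inequality (13) also gives $\sum_i\mathbb EY_i^2\le mv$. Finally, by symmetry and the Itô isometry,
$$\sum_i\mathbb E[(\xi_i-X_i)Y_i]=\mathbb E[N^\top V_1]=\mathbb E[N_1^\top V_1]=\int_0^1\mathbb E\operatorname{tr}(M_t\Pi_tM_t)\,dt=nv.\qquad∎$$

*Proof of Theorem 3.2.* The hypotheses force $n\ge2$ and $mp=n$. Choose $s\in(0,8K)$. Apply Lemma 4.4 with $\ell=L/(sp)$, and then Lemma 4.3 with $W=spY_i$ for each $i$. Summing over $i$ gives $\sum_i\mathbb E\psi(\mu_i)\ge pn\,\delta(\lambda)$, where
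$$\delta(\lambda)=\Big(s-\frac{s^2}{8K}\Big)\,\Gamma\Big(\frac{\Lambda^2s^2p}{L^2}\Big)>0.\tag{14}$$
Any admissible $\gamma$ and $s$ may be used here, for example $\gamma=\gamma_0$ and $s=2K$. Multiply the inequality of Lemma 4.2 by $m=n/p$, and note that $\theta/(p\eta)=S(\lambda)$. ∎

## 5. Evaluation of the constant

We now prove the lower bound of Theorem 3.1. Normalizing the directions and deleting repetitions preserves $\operatorname{cm}(D)$ and does not increase $|D|$. The case $n=1$ is trivial. We may therefore work in the setting of Section 4.

### 5.1. At most $2n$ directions

Lemma 4.2 with $\lambda=0$ recovers the first inequality in (2). With $x=m/n$, it reads
$$\frac{mR^2}{n^2}\ge x\Big(1+\frac\pi4(2-x)\Big).$$
This concave function exceeds $1.86$ at both ends of $[1.08,2]$, and hence throughout that interval.

If $x<1.08$, define $\lambda$ by $\bar\Phi(\lambda)=n/m$. This is possible because $m>n$, and it gives $\lambda<-1.42$. The first bracket in (7) is nonnegative for negative $\lambda$ as well. Since $\sum_iX_i=u_\sigma^\top g\le R\|g\|$ on $C_\sigma$, identity (6) gives
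$$R\sqrt n\ge\sum_i\mathbb EQ(\mu_i)\ge mQ(\lambda)=n(h(\lambda)-\lambda)>1.42\,n.$$
Thus $mR^2>2n^2$.

### 5.2. More than $2n$ directions

By Theorem 3.2, it suffices to show that $S(\lambda)+\delta(\lambda)\ge1.825$ for all $\lambda>0$, with suitable $\gamma$ and $s$. Only the following rounded values of the normal distribution are needed.

| $\lambda$ | $p$ | $\varphi(\lambda)$ | $\eta$ | $S(\lambda)$ |
|---|---|---|---|---|
| 0.32 | 0.374484 | 0.379031 | 1.01214 | 1.82608 |
| 0.40 | 0.344578 | 0.368270 | 1.06876 | 1.81594 |
| 0.43 | 0.333598 | 0.363714 | 1.09028 | 1.81537 |
| 0.53 | 0.298056 | 0.346668 | 1.16310 | 1.82623 |

*The shape of $S$.* We have $S'=\omega/\varphi$, where $\omega(\lambda)=\eta^2-1-\lambda^2$. The inequality $h''(\lambda)\ge0$ reads $1-\eta\theta\le\theta^2$. Hence
$$\omega'=2\big(\theta-\eta(1-\eta\theta)\big)\ge2\theta(1-\eta\theta)>0.$$
As $\omega(0.32)<0<\omega(0.43)$, the function $S$ decreases on $[0,0.32]$ and increases on $[0.43,\infty)$. It therefore exceeds $1.826$ outside the intervals
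$$I_1=[0.32,0.43],\qquad I_2=[0.43,0.53].$$
On $I_1$ we have $\omega'>0.36$ and $\omega>-0.08$. Thus $S''=(\omega'+\lambda\omega)/\varphi>0$ there.

*The constants $K$ and $L$.* Put $q=1-2p$. On $I_1\cup I_2$, the quantities $\eta$, $\eta\theta$ and $q$ increase, while $\theta$, $p$ and $q/\lambda$ decrease. Since $\theta>\lambda$ there, differentiation shows that $\lambda\theta$ and $\eta\varphi(\lambda)$ also increase. The bounds below follow by taking each of these quantities at its unfavorable endpoint, on $I_1$ and $I_2$ separately.

First, $w\ge0.58$ and $\eta\theta\ge0.7005$, so $\gamma_0<0.14$. We take $\gamma=0.14$ and $s=1.4$. Then $c_1=0.86/\eta$ and $c_2\ge1.08\,\theta/\eta^2$.

Let $q_2=\int_{-\lambda}^\lambda z^2\varphi(z)\,dz=q-2\lambda\varphi(\lambda)$. Since $\varphi$ decreases on $[0,\lambda]$, we have $q_2\le\lambda^2q/3$. Direct calculation gives
$$\psi(-\lambda)=c_1(\lambda q-q_2/\eta)+c_2\lambda q,\qquad\Delta(-\lambda)=\lambda^2(2-q)+q_2.$$
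It follows from (8) that
$$K\ge\min\left\{\frac{0.97\,\theta}\eta,\ \frac{q/\lambda}{2-2q/3}\Big[\frac{1.08\,\theta}{\eta^2}+\frac{0.86}\eta\Big(\frac23+\frac\theta{3\eta}\Big)\Big]\right\},$$
$$\eta L\ge0.86-\frac p{1-p}\,(0.86-2.16\,\lambda\theta)_+.$$
Here $\Lambda=1$, so the argument of $\Gamma$ in (14) is $\beta=s^2\eta\varphi(\lambda)/(\eta L)^2$. We obtain the following bounds.

| Quantity | On $I_1$ | On $I_2$ |
|---|---|---|
| $K$ | $\ge0.54$ | $\ge0.48$ |
| $s-s^2/(8K)$ | $\ge0.946$ | $\ge0.889$ |
| $\eta L$ | $\ge0.63$ | $\ge0.73$ |
| $\eta\varphi(\lambda)$ | in $[0.3836,\,0.3966]$ | in $[0.3965,\,0.4033]$ |
| $\beta$ | $\le2$ | $\le2$ |

*The value of $\Gamma(2)$.* We have $J_0(2)=(1-e^{-2})/2$ and $J_j(2)=(1-jJ_{j-1}(2))/2$. For $j=0,2,4,6,8$, this gives respectively
$$J_j(2)\ge0.4323,\quad0.2161,\quad0.1484,\quad0.1137,\quad0.0923.$$
For $j=2,4,6,8$, the quantities $|\mathrm{He}_{j-1}(\lambda)|/\lambda$ are
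$$1,\qquad3-\lambda^2,\qquad15-10\lambda^2+\lambda^4,\qquad105-105\lambda^2+21\lambda^4-\lambda^6.$$
They are nonincreasing on $I_1\cup I_2$. Treating the two intervals separately, we find that on both of them
$$b_jJ_j(2)/\lambda^2\ge0.0414,\quad0.0181,\quad0.0094,\quad0.0053,$$
respectively. Hence $\Gamma(2)\ge\min\{\lambda,0.43\}^2\min_{[0,1]}G$, where
$$G(r)=2.33(1-r)^2+0.0414r^4+0.0181r^6+0.0094r^8+0.0053r^{10}.$$
We have $G(0.935)>0.06177$, $|G'(0.935)|<0.015$ and $G''\ge4.66$. Therefore
$$G\ge0.06177-\frac{0.015^2}{2\cdot4.66}>0.0617.$$
By (14), $\delta(\lambda)\ge0.058\lambda^2$ on $I_1$, and $\delta(\lambda)\ge0.0101$ on $I_2$.

*Conclusion.* On $I_2$,
$$S(\lambda)+\delta(\lambda)\ge S(0.43)+0.0101>1.825.$$
On $I_1$, the function $S(\lambda)+0.058\lambda^2$ is convex. At $\lambda=0.4$, its value exceeds $1.8252$ and its derivative lies in $(-0.002,0)$. It is therefore at least $1.8252-0.002\cdot0.03>1.825$ throughout $I_1$. This proves Theorem 3.1. ∎

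## 6. Final remarks

We first justify the interpretation of $S$. The simplex bound compares a covering with a hypothetical tiling by regular simplices. It goes back to Fejes Tóth [6] on the two-dimensional sphere and to Coxeter, Few and Rogers [3] in Euclidean space.

Let $C_n$ be a cone generated by $n$ unit vectors $d_i$ with mutual inner products $t/(n+t)$, where $t=\lambda/\theta$. A tiling by copies of $C_n$ would have
$$m_n=n\,\frac{\mathbb P(g\in C_n+\mathbb Rd_1)}{\mathbb P(g\in C_n)}$$
vertices (see [8, Section 2]), and it would satisfy $R^2/n\to1/(1+t)=\theta/\eta$. In suitably scaled coordinates along the generators, the Gaussian density is proportional to
$$\exp\Big(-\frac t{2n}\Big(\sum_ix_i-n\theta\Big)^2\Big)\prod_i\varphi(x_i+\lambda).$$
The probability density $\varphi(x+\lambda)/p$ on $(0,\infty)$ has mean $\theta$. By the central limit theorem, the mean of the exponential factor has the same positive limit whether or not $x_1$ is restricted to be positive. Hence $m_n/n\to1/p$ and $m_nR^2/n^2\to S(\lambda)$. Since $S(0.43)<1.816$, the simplex bound cannot yield Theorem 3.1.

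For sets with $D=-D$, problem (1) is settled by a theorem of Ball and Prodromou [1]. It states that if $\sum_iv_iv_i^\top=I$ and $H\succeq0$, then some $x$ satisfies $|v_i^\top x|\le1$ for all $i$ and $x^\top Hx\ge\operatorname{tr}H$. Let $A_0=\sum_id_id_i^\top$, with one direction from each opposite pair, and take $v_i=A_0^{-1/2}d_i$ and $H=A_0^{-1}$. Then $R^2\ge\operatorname{tr}A_0^{-1}\ge2n^2/m$. Any set that improves on $D_\oplus$ must therefore be nonsymmetric.

We have not solved problem (1) exactly. The best universal constant lies between $1.825$ and $(15-5\sqrt5)/2$. We know of no PSS that does better than the latter value, and it is natural to ask whether orthogonal pentagons are optimal in every even dimension.
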